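# A filtered incremental mirror descent algorithm with random sweeping: faster rates with logarithmic memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Incremental subgradient methods that visit $m$ nonsmooth convex functions in a prescribed order have a classical error bound of order $N^{-1/2}$ after $N$ sweeps. This is no better than the bound for $N$ full subgradient steps. We improve it by a polynomial factor while storing only logarithmically many vectors and evaluating at most one subgradient per component and sweep. For every fixed $\delta\in(0,\frac12]$, the bound is divided by $\sqrt\Pi$, where
$$\ln\Pi=(1-\delta)\frac{\ln B\,\ln N}{\ln B+\ln N}$$
and $B$ is the effective number of components selected in a sweep. For $B=N$ the rate is $N^{-3/4+\delta/4}$, independently of the dimension. The algorithm combines mirror descent with two linear filters, one acting within a sweep and one across sweeps. It allows random sweeping and a proximal term, and the function inducing the mirror map need not be differentiable.

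**Keywords.** nonsmooth convex minimization; incremental mirror descent; random sweeping; limited memory; acceleration

**AMS subject classification.** 90C25, 90C06, 90C15

## 1 Introduction

This paper is about the problem
$$\min_{x\in C} f(x),\qquad f:=\sum_{i=1}^m f_i, \tag{1}$$
in which $C\subseteq\mathbb R^n$ is closed and convex and each $f_i$ is convex and $L_i$-Lipschitz continuous. The components are accessed in *sweeps*. A sweep runs through $1,\dots,m$ in this order and evaluates one subgradient of $f_i$ with probability $p_i\in(0,1]$. We write
$$L:=\sum_{i=1}^mL_i,\qquad V_0:=\sum_{i=1}^m\frac{L_i^2}{p_i}.$$

Boţ and Böhm [4] analysed mirror descent in this model. Suppose that the mirror map is induced by a $\sigma$-strongly convex function, and let $D$ bound the initial Bregman distance to a solution. For the best constant stepsize, the proof of their Theorem 3.3 bounds the expected best error after $N$ sweeps by
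$$2L\sqrt{\frac{\big(1+(\sum_ip_i^{-2})^{1/2}\big)D}{\sigma N}}. \tag{2}$$
(Their statement has the larger exponent $2$ in place of $\frac12$.) We replace (2) by
$$504\sqrt{\frac{(L^2+V_0)D}{\sigma N\,\Pi}},\qquad \Pi=\exp\Big((1-\delta)\frac{\ln B\ln N}{\ln(BN)}\Big),\qquad B=\Big\lfloor \frac{L^2}{V_0}\Big\rfloor+2. \tag{3}$$
One always has $V_0\le L^2(\sum_ip_i^{-2})^{1/2}$, but the main gain is the factor $\Pi\ge\min\{B,N\}^{(1-\delta)/2}$. For equal Lipschitz constants and $p_i=p$, the number $B$ is about $mp$. For $\delta=10^{-3}$, the algorithm stores $\ln B+\ln N+\mathcal O(1)$ vectors. It evaluates the mirror map once per sweep. Unlike the algorithm of [4], it also uses Euclidean projections, unless the components are Lipschitz continuous on all of $\mathbb R^n$.

For a prescribed order, the benchmark is the rate $N^{-1/2}$ with no gain from large $m$. It goes back to Nedić and Bertsekas [13] and, for mirror descent, to [3]. It was extended to the last iterate in [11]; see [20, Section 3.4] for a recent account. Faster published rates use other resources:

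- Drawing a new random order for every sweep gives $m^{-1/4}N^{-1/2}$ [8, 12].
- Communication sliding [9] reaches $1/N$ in the number of rounds. It stores vectors for every component and evaluates each component many times per round. Accelerated minimization of Moreau envelopes [2] also relies on repeated access to the same function.
- Randomized smoothing [6] gives bounds that depend on the dimension.

We know of no earlier dimension-free polynomial improvement of $N^{-1/2}$ with a prescribed order, one evaluation per visit and logarithmic storage. For $p_i=1$, equal $L_i$, $N=m^r$ with $r>1$ and small $\delta$, the bound (3) is also polynomially smaller than the reshuffling bound above.

Several ingredients are known. The outer iteration is dual averaging [15, 18] with an optimistic prediction [17]. Cutkosky [5] obtained acceleration for smooth problems by evaluating gradients at averages of optimistic iterates. Our combination of subgradient inequalities is a Zames–Falb multiplier [19], a tool used for optimization algorithms in [10]. The filters are the rational approximations of fractional powers from [16], and low-memory Toeplitz filters also appear in [7]. The new step is Lemma 2.3. It shows that two such filters, with fractional orders adding up to less than one, produce a quadratic term that takes over the role of smoothness.

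Section 2 contains the auxiliary results. Section 3 presents the algorithm and proves (3). Section 4 adds a proximal term, and Section 5 treats two applications.

## 2 Elements of convex analysis and two linear filters

As in [4], $\mathbb R^n$ carries the Euclidean norm. Finite families of vectors carry the Euclidean product norm, and scalar matrices act on their indices.

Let $H:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and $\sigma$-strongly convex. Its conjugate $H^*$ has a $\frac1\sigma$-Lipschitz gradient, which takes values in $\operatorname{dom}H$. We fix $y_0\in\mathbb R^n$, set $x_0:=\nabla H^*(y_0)$ and write
$$d(x):=H(x)+H^*(y_0)-\langle y_0,x\rangle\ \ge\ \tfrac\sigma2\|x-x_0\|^2 .$$
This is the quantity $d_H(x,x_0,y_0)$ of [4]. The first lemma is the standard estimate for optimistic dual averaging.

**Lemma 2.1.** *Let $g$ be proper, convex and lower semicontinuous, $x\in\operatorname{dom}H\cap\operatorname{dom}g$ and $t>0$. Given $\bar h_0,\dots,\bar h_{N-1}\in\mathbb R^n$ and $\bar h_{-1}:=0$, put*
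$$u_k:=\nabla\big(H+(k+1)tg\big)^*(y_k-t\bar h_{k-1}),\qquad y_{k+1}:=y_k-t\bar h_k .$$
*Then*
$$\sum_{k=0}^{N-1}\Big(\langle\bar h_k,u_k-x\rangle+g(u_k)-g(x)-\frac t{2\sigma}\|\bar h_k-\bar h_{k-1}\|^2\Big)\le\frac{d(x)}t .$$

*Proof.* Let $H_0:=H$ and $H_k:=H+ktg$. The descent lemma gives
$$H_{k+1}^*(y_{k+1})\le H_{k+1}^*(y_k-t\bar h_{k-1})-t\langle\bar h_k-\bar h_{k-1},u_k\rangle+\frac{t^2}{2\sigma}\|\bar h_k-\bar h_{k-1}\|^2 .$$
The first term on the right equals $\langle y_k-t\bar h_{k-1},u_k\rangle-H_k(u_k)-tg(u_k)$. It is therefore at most $H_k^*(y_k)-t\langle\bar h_{k-1},u_k\rangle-tg(u_k)$. Sum over $k$ and use $H_N^*(y_N)\ge\langle y_N,x\rangle-H(x)-Ntg(x)$. □

From now on we fix
$$\delta\in(0,\tfrac12],\qquad \kappa:=\max\{1,\pi^{-2}\ln(5/\delta)\}.$$
For $1<\Pi<T$, put
$$a:=\frac{\ln\Pi}{\ln T},\quad J:=\lceil\kappa\ln T\rceil,\quad \ell:=\frac{\ln T}J,\quad \mu_j:=e^{-j\ell},\quad\lambda_j:=e^{-(j+a)\ell}\quad(j\in\mathbb Z).$$
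The *filter with range $T$ and gain $\Pi$* is
$$\varphi(s):=\prod_{j=0}^{J-1}\frac{s+\mu_j}{s+\lambda_j},$$
and we call $a$ its *order*. We have $\varphi(0)=\Pi$, $\ell\le 1/\kappa\le1$ and
$$1=\mu_0>\lambda_0>\mu_1>\dots>\lambda_{J-1}>\mu_J=1/T. \tag{4}$$

Let $s(\zeta):=\frac{1-\zeta}{1+\zeta}$. It maps the unit circle without $-1$ onto the imaginary axis. The *coefficients* $\rho_0,\rho_1,\dots$ of a rational function $\rho$ are the Taylor coefficients of $\rho(s(\zeta))$ at $\zeta=0$. In all cases below this composition is analytic near the closed unit disc.

We denote by $\mathcal T_N(\rho)$ the lower triangular $N\times N$ matrix with entries $\rho_{k-l}$ for $l\le k$. Then $\mathcal T_N(\rho)^{-1}=\mathcal T_N(1/\rho)$. By Parseval's identity,
$$\operatorname{Re}\rho(\mathrm i\omega)\ge c\ \ \forall\omega\in\mathbb R\quad\Longrightarrow\quad\langle q,\mathcal T_N(\rho)q\rangle\ge c\|q\|^2\ \ \forall q. \tag{5}$$

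**Lemma 2.2.** *The filter $\varphi$ with range $T$ and gain $\Pi$ has the following properties.*

*(i) Its coefficients are nonnegative and sum to $\Pi$, and $1\le\varphi_0\le\min\{2,\Pi\}$. There are numbers $\beta_j>0$ and $\varrho_j\in(0,1)$ such that $\varphi_k=\sum_{j=0}^{J-1}\beta_j\varrho_j^{k-1}$ for all $k\ge1$.*

*(ii) The coefficients $M_k$ of $\Pi/\varphi$ satisfy $M_k\le0$ for $k\ge1$, $\sum_kM_k=1$ and $\sum_kk|M_k|\le T/2$.*

*(iii) For $\omega\in\mathbb R$, $\operatorname{Re}\varphi(\mathrm i\omega)\ge1$ and $\operatorname{Re}(1/\varphi(\mathrm i\omega))\ge1/\Pi$.*

*(iv) For $\omega\in\mathbb R$,*
$$|\varphi(\mathrm i\omega)|\ge\frac{\Pi}{\sqrt{1+T^2\omega^2}},\qquad\frac1{|\varphi(\mathrm i\omega)|}\ge\frac{|\omega|}{\sqrt{1+\omega^2}}.$$

*(v) For $\omega\ne0$,*
$$|\arg\varphi(\mathrm i\omega)|\le(1+\delta)\frac{a\pi}2-\frac ae\Big(\arctan|\omega|+\arctan\frac1{T|\omega|}\Big).$$

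*Proof.* The interlacing (4) determines the signs of the residues, so that
$$\varphi(s)=1+\sum_{j=0}^{J-1}\frac{c_j}{s+\lambda_j},\qquad\frac1{\varphi(s)}=1-\sum_{j=0}^{J-1}\frac{c_j'}{s+\mu_j},\qquad c_j,c'_j>0 .$$
Since $0\le\operatorname{Re}\frac1{\mathrm i\omega+\lambda}\le\frac1\lambda$ for $\lambda>0$, this proves (iii).

For $\lambda\in(0,1]$ we have
$$\frac1{s(\zeta)+\lambda}=\frac1{1+\lambda}+\frac2{(1+\lambda)^2}\sum_{k\ge1}\Big(\frac{1-\lambda}{1+\lambda}\Big)^{k-1}\zeta^k .$$
This gives the signs in (i) and (ii) and the formula for $\varphi_k$. Setting $\zeta=1$ gives the two sums. By (4),
$$1\le\varphi_0=\varphi(1)\le\prod_{j=0}^{J-1}\frac{1+\mu_j}{1+\mu_{j+1}}\le2.$$
Since $s'(1)=-\frac12$, we also have
$$\sum_kk|M_k|=\frac12\Big(\frac\Pi\varphi\Big)'(0)=\frac12\sum_{j=0}^{J-1}\Big(\frac1{\lambda_j}-\frac1{\mu_j}\Big)\le\frac12\sum_{j=0}^{J-1}\Big(\frac1{\mu_{j+1}}-\frac1{\mu_j}\Big)\le\frac T2 .$$

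For (iv), write
$$|\varphi(\mathrm i\omega)|=\Pi\prod_{j=0}^{J-1}\frac{|1+\mathrm i\omega/\mu_j|}{|1+\mathrm i\omega/\lambda_j|},\qquad \frac1{|\varphi(\mathrm i\omega)|}=\prod_{j=0}^{J-1}\frac{|\mathrm i\omega+\lambda_j|}{|\mathrm i\omega+\mu_j|}.$$
Replacing $\lambda_j$ by $\mu_{j+1}$ does not increase either product, and both then telescope.

For (v), we may assume $\omega>0$. Put $w(v):=\frac1{2\cosh(v+\ln\omega)}$ and, for $j\in\mathbb Z$,
$$\theta_j:=\int_{\lambda_j}^{\mu_j}\frac{\omega\,dr}{\omega^2+r^2}=\int_{j\ell}^{(j+a)\ell}w(v)\,dv .$$
Then $\arg\varphi(\mathrm i\omega)=-\sum_{j=0}^{J-1}\theta_j$. The Fourier transform of $w$ has modulus $\frac{\pi}{2\cosh(\pi\xi/2)}$ at frequency $\xi$. With $q:=e^{-\pi^2/\ell}\le\delta/5$, Poisson summation gives
$$\sum_{j\in\mathbb Z}w(v+j\ell)\le\frac\pi{2\ell}\Big(1+2\sum_{r\ge1}\frac1{\cosh(\pi^2r/\ell)}\Big)\le\frac\pi{2\ell}\Big(1+\frac{4q}{1-q}\Big)\le\frac{(1+\delta)\pi}{2\ell}.$$
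Integration over $[0,a\ell]$ yields $\sum_{j\in\mathbb Z}\theta_j\le(1+\delta)a\pi/2$.

Since $|(\ln w)'|\le1$ and $\ell\le1$, we also have $\theta_j\ge\frac ae\int_{j\ell}^{(j+1)\ell}w$. Consequently,
$$\sum_{j<0}\theta_j\ge\frac ae\int_1^\infty\frac{\omega\,dr}{\omega^2+r^2}=\frac ae\arctan\omega,\qquad\sum_{j\ge J}\theta_j\ge\frac ae\int_0^{1/T}\frac{\omega\,dr}{\omega^2+r^2}=\frac ae\arctan\frac1{T\omega}.$$
Subtracting these two tails proves (v). □

For an integer $B\ge2$ and $T\ge1$, define
$$\Pi(B,T):=\exp\Big((1-\delta)\frac{\ln B\ln T}{\ln B+\ln T}\Big). \tag{6}$$
Given $T\ge2$ and $\Pi=\Pi(B,T)$, let $\varphi$ be the filter with range $B$ and let $\chi$ be the filter with range $T$, both with gain $\Pi$. By (6), their orders add up to $1-\delta$. We set
$$A:=\mathcal T_B(\varphi),\qquad M:=\mathcal T_N(\Pi/\chi).$$
On arrays $h=(h_{b,k})$ with $1\le b\le B$ and $0\le k<N$, the matrix $A$ acts on $b$ and $M$ acts on $k$.

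**Lemma 2.3.** *For every such array of vectors, with $\bar h_k:=\sum_bh_{b,k}$ and $\bar h_{-1}:=0$,*
$$\langle h,MAh\rangle\ge\frac{\Pi^2}{55B}\sum_{k=0}^{N-1}\|\bar h_k-\bar h_{k-1}\|^2 .$$

*Proof.* For real $\omega,\nu\ne0$, let $\vartheta:=\min\{\arctan\frac1{B|\omega|},\arctan|\nu|\}$. Lemma 2.2(v) gives
$$\Big|\arg\frac{\varphi(\mathrm i\omega)}{\chi(\mathrm i\nu)}\Big|\le(1-\delta^2)\frac\pi2-\frac{1-\delta}e\vartheta\le\frac\pi2-\frac\vartheta{2e}.$$
The cosine of this argument is therefore at least
$$\sin\frac\vartheta{2e}\ge\frac{\sin\vartheta}{2e}\ge\frac1{2e}\cdot\frac1{\sqrt{1+B^2\omega^2}}\cdot\frac{|\nu|}{\sqrt{1+\nu^2}} .$$
Together with Lemma 2.2(iv), this shows
$$\operatorname{Re}\frac{\Pi\varphi(\mathrm i\omega)}{\chi(\mathrm i\nu)}\ge\frac{\Pi^2}{2e}\cdot\frac1{1+B^2\omega^2}\cdot\frac{\nu^2}{1+\nu^2}. \tag{7}$$

Let $\hat h(\xi,\zeta):=\sum_{b,k}h_{b,k}\xi^b\zeta^k$. All integrals below are over the unit circle with normalized measure. On this circle, $\frac{|s(\zeta)|^2}{1+|s(\zeta)|^2}=\frac14|1-\zeta|^2$. Parseval's identity and (7) yield
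$$\langle h,MAh\rangle\ge\frac{\Pi^2}{8e}\iint\frac{|1-\zeta|^2\,\|\hat h(\xi,\zeta)\|^2}{1+B^2|s(\xi)|^2}. \tag{8}$$

For $b\in\mathbb Z$, put $w_b:=\max\{0,1-\operatorname{dist}(b,[0,B])/B\}$ and $v_b:=\frac12(w_b+w_{b-1})$. Then $v_b=1$ for $1\le b\le B$, and $\hat v(\xi):=\sum_bv_b\xi^b$ satisfies
$$\int(1+B^2|s(\xi)|^2)|\hat v(\xi)|^2\le\sum_bw_b^2+\frac{B^2}4\sum_b(w_b-w_{b-1})^2\le2B+\frac B2 .$$
For fixed $\zeta$ we have $\sum_k\bar h_k\zeta^k=\int\hat h(\xi,\zeta)\overline{\hat v(\xi)}$. The Cauchy–Schwarz inequality thus gives
$$\Big\|\sum_k\bar h_k\zeta^k\Big\|^2\le\frac{5B}2\int\frac{\|\hat h(\xi,\zeta)\|^2}{1+B^2|s(\xi)|^2}.$$
Insert this into (8), apply Parseval's identity in $\zeta$, and use $20e<55$. □

## 3 A filtered stochastic incremental mirror descent algorithm

**Problem 3.1.** *Consider (1). Let $H$ be as in Section 2 with $C=\overline{\operatorname{dom}H}$, and let $U\supseteq C$ be closed and convex. For each $i$, let $f_i:U\to\mathbb R$ be convex and $L_i>0$. Suppose that at each $x\in U$ a vector $f_i'(x)$ is available with*
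$$\|f_i'(x)\|\le L_i,\qquad f_i(x')\ge f_i(x)+\langle f_i'(x),x'-x\rangle\quad\forall x'\in U .$$

Such vectors exist exactly when $f_i$ is $L_i$-Lipschitz continuous on $U$. In [4], Lipschitz continuity is required on $\operatorname{im}(\nabla H^*)$, a dense subset of $C$. We write $P_U$ for the projection onto $U$.

Split $1,\dots,m$ into $B\ge2$ consecutive blocks $I_1,\dots,I_B$, which may be singletons or empty. Let $\epsilon_{i,k}\in\{0,1\}$ be random with $\mathbb P(\epsilon_{i,k}=1)=p_i$. We assume that the vectors $(\epsilon_{i,k})_{i\in I_b}$, indexed by $(b,k)$, are independent and that their laws do not depend on $k$. Any dependence inside a block is allowed. Put
$$\Lambda_b:=\sum_{i\in I_b}L_i,\qquad V:=\sum_{b=1}^B\mathbb E\Big[\Big(\sum_{i\in I_b}\frac{\epsilon_{i,0}L_i}{p_i}\Big)^2\Big]\ \ge\ \sum_{b=1}^B\Lambda_b^2\ \ge\ \frac{L^2}B .$$

**Algorithm 3.2.** *Choose $\tilde x\in\operatorname{dom}H$, a stepsize $t>0$, a number of sweeps $N$ and a range $T\in[2,N]$. Let $\Pi,\varphi,\chi$ be as in Lemma 2.3, and let $M_j$ be the coefficients of $\Pi/\chi$. Set*
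$$\gamma:=\frac{55Bt}{2\sigma\Pi^2},\qquad r_k:=\sum_{j=0}^kM_j,\qquad\tau:=\sum_{k=0}^{N-1}(r_k-1),\qquad \bar h_{-1}:=0 .$$
*For $k=0,\dots,N-1$, compute*
$$\left[\begin{array}{l}
u_k=\nabla H^*(y_k-t\bar h_{k-1})\\[2pt]
z_k=\tilde x+\frac1\Pi\sum_{l=0}^k\chi_{k-l}(u_l-\tilde x)\\[2pt]
\text{for } b=1,\dots,B\\
\qquad v_{b,k}=z_k-\gamma\sum_{c=1}^{b-1}\varphi_{b-c}h_{c,k}\\
\qquad \psi_{b,k}=P_U(v_{b,k})\\
\qquad G_{b,k}=\sum_{i\in I_b}\frac{\epsilon_{i,k}}{p_i}f_i'(\psi_{b,k})\\
\qquad h_{b,k}=G_{b,k}+\frac1{2\gamma\varphi_0}(v_{b,k}-\psi_{b,k})\\
\text{end}\\
\bar h_k=\sum_{b=1}^Bh_{b,k},\qquad y_{k+1}=y_k-t\bar h_k .
\end{array}\right.$$
*Return $\hat x:=\big(\tau\tilde x+\sum_{k=0}^{N-1}u_k\big)/(N+\tau)$.*

Neither convolution requires storing its history. By Lemma 2.2(i), the sum defining $v_{b,k}$ equals $\sum_j\beta_jw_j$, where the vectors $w_j$ start each sweep at $0$ and are updated after each block by $w_j\leftarrow\varrho_jw_j+h_{b,k}$. The same recursion across sweeps gives $z_k$. The algorithm therefore stores
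$$\lceil\kappa\ln B\rceil+\lceil\kappa\ln T\rceil+\mathcal O(1) \tag{9}$$
vectors. Besides the subgradients and one projection, each block costs $\mathcal O(\kappa\ln B)$ vector operations. For $\delta\ge10^{-3}$ we have $\kappa=1$.

**Theorem 3.3.** *In the setting of Problem 3.1, Algorithm 3.2 satisfies $0\le\tau\le N/2$ and, for every $x\in\operatorname{dom}H$,*
$$\mathbb E\big(f(\hat x)-f(x)\big)\le\frac\tau{N+\tau}\big(f(\tilde x)-f(x)\big)+\frac{d(x)}{tN}+\frac{110\,t\,BV}{\sigma\,\Pi(B,T)}. \tag{10}$$
*The same bound holds with $\min_{0\le k<N}f(z_k)$ in place of $f(\hat x)$.*

*Proof.* All random variables below take finitely many values. By Lemma 2.2(ii), $r_k=1+\sum_{j>k}|M_j|\ge1$ and $0\le\tau\le\sum_jj|M_j|\le N/2$. By Lemma 2.2(i), $z_k$ is a convex combination of $\tilde x,u_0,\dots,u_k$, so $z_k\in U$.

The definition of $z_k$ says that $M(z-\tilde x)=u-\tilde x$, that is,
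$$\sum_{l=0}^kM_{k-l}z_l=u_k+(r_k-1)\tilde x. \tag{11}$$
The column sums $c_k:=r_{N-1-k}$ of $M$ are positive and add up to $N+\tau$. Summing (11) gives
$$\hat x=\frac1{N+\tau}\sum_{k=0}^{N-1}c_kz_k. \tag{12}$$
Put $e_{b,k}:=z_k-\psi_{b,k}$ and $K:=A+\varphi_0I$. Adding the expressions for $z_k-v_{b,k}$ and $v_{b,k}-\psi_{b,k}$, we find
$$e=\gamma Kh-2\gamma\varphi_0G. \tag{13}$$

*Step 1: the inner iterates stay close to $z_k$.* By Lemma 2.2(iii) and (5), applied to $A^{-1}$, we have $\langle q,Aq\rangle\ge\|Aq\|^2/\Pi$ for all $q$. It follows that
$$\|Kq\|^2\le(\Pi+\varphi_0)\Big(\frac{\|Aq\|^2}\Pi+\varphi_0\|q\|^2\Big)\le2\Pi\langle q,Kq\rangle,\qquad\|(A-\varphi_0I)q\|\le\|Kq\| .$$
Hence $\langle q,K^{-1}q\rangle\ge\|q\|^2/(2\Pi)$, and the matrix $I-2\varphi_0K^{-1}=(A-\varphi_0I)K^{-1}$ has norm at most $1$.

Write $e_k,h_k,G_k$ for the families indexed by $b$ in sweep $k$. The vector $h_{b,k}-G_{b,k}$ lies in the normal cone of $U$ at $\psi_{b,k}$, and $z_k\in U$. Thus $\langle e_k,h_k-G_k\rangle\le0$. Substituting $h_k=K^{-1}(e_k/\gamma+2\varphi_0G_k)$ gives
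$$\frac{\|e_k\|^2}{2\gamma\Pi}\le\frac1\gamma\langle e_k,K^{-1}e_k\rangle\le\langle e_k,(I-2\varphi_0K^{-1})G_k\rangle\le\|e_k\|\|G_k\| .$$
So $\|e_k\|\le2\gamma\Pi\|G_k\|$. Let $F_b:=\sum_{i\in I_b}f_i$. Since $\mathbb E\|G_k\|^2\le V$ and $\sum_b\Lambda_b^2\le V$, we obtain
$$\mathbb E\Big(f(z_k)-\sum_bF_b(\psi_{b,k})\Big)\le\mathbb E\sum_b\Lambda_b\|e_{b,k}\|\le2\gamma\Pi V. \tag{14}$$

*Step 2: comparison with earlier sweeps.* Let $h'_{b,k}$ be the conditional expectation of $h_{b,k}$ given all selections made before block $b$ of sweep $k$. It is the sum of $\sum_{i\in I_b}f_i'(\psi_{b,k})$ and a normal vector of $U$ at $\psi_{b,k}$. Therefore
$$F_b(\psi_{b,k})-F_b(x')\le\langle h'_{b,k},\psi_{b,k}-x'\rangle\qquad\forall x'\in U .$$
Apply this inequality to $x'=\psi_{b,l}$ with weight $|M_{k-l}|$ for each $l<k$, to $x'=\tilde x$ with weight $r_k-1$, and to $x'=x$ with weight $1$. The weights are nonnegative and add up to $M_0$. Using (11), we get
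$$\sum_{l=0}^kM_{k-l}F_b(\psi_{b,l})-(r_k-1)F_b(\tilde x)-F_b(x)\le\big\langle h'_{b,k},\,u_k-x-(Me)_{b,k}\big\rangle .$$
The second argument of the inner product is determined before block $b$ of sweep $k$ is sampled. Under the expectation we may thus replace $h'_{b,k}$ by $h_{b,k}$. Summing over $b$ and $k$ and using (14) yields
$$\begin{aligned}\sum_kc_k\,\mathbb E\big(f(z_k)-f(x)\big)\le{}&\tau\big(f(\tilde x)-f(x)\big)+\mathbb E\sum_k\langle\bar h_k,u_k-x\rangle\\&-\mathbb E\langle h,Me\rangle+2\gamma\Pi V(N+\tau).\end{aligned} \tag{15}$$

*Step 3: the quadratic term.* Let $q:=M^\top h$. By Lemma 2.2(iii) and (5), applied to $M^{-1}=\mathcal T_N(\chi)/\Pi$,
$$\langle h,Mh\rangle=\langle q,M^{-1}q\rangle\ge\|q\|^2/\Pi.$$
Hence
$$2\langle h,MG\rangle-\langle h,Mh\rangle\le2\|q\|\|G\|-\|q\|^2/\Pi\le\Pi\|G\|^2 .$$
Now (13), Lemma 2.3, the bound $\varphi_0\le2$ and the choice of $\gamma$ give
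$$\begin{aligned}\langle h,Me\rangle&=\gamma\langle h,MAh\rangle-\gamma\varphi_0\big(2\langle h,MG\rangle-\langle h,Mh\rangle\big)\\&\ge\frac t{2\sigma}\sum_k\|\bar h_k-\bar h_{k-1}\|^2-2\gamma\Pi\|G\|^2 .\end{aligned}$$
Since $\mathbb E\|G\|^2\le NV$, inequality (15) becomes
$$\begin{aligned}\sum_kc_k\,\mathbb E\big(f(z_k)-f(x)\big)\le{}&\tau\big(f(\tilde x)-f(x)\big)+4\gamma\Pi V(N+\tau)\\&+\mathbb E\sum_k\Big(\langle\bar h_k,u_k-x\rangle-\frac t{2\sigma}\|\bar h_k-\bar h_{k-1}\|^2\Big).\end{aligned} \tag{16}$$
By Lemma 2.1 with $g=0$, the last sum is at most $d(x)/t$. Moreover, $4\gamma\Pi V=110\,tBV/(\sigma\Pi)$. Divide by $N+\tau$. The weighted mean of the values $f(z_k)$ is at least their minimum and, by (12), at least $f(\hat x)$. □

Restarting removes the first term of (10).

**Corollary 3.4.** *Let $x^*\in\operatorname{dom}H$ solve (1), let $D>0$ satisfy $D\ge d(x^*)$, and fix $T\in[2,+\infty]$. Put $x^0:=x_0$. For $j\ge1$, let $x^j$ be the output of Algorithm 3.2, run with fresh selections, the same $y_0$, and*
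$$\tilde x=x^{j-1},\qquad N_j=2^j,\qquad T_j=\min\{T,2^j\},\qquad t_j=\sqrt{\frac{\sigma D\,\Pi(B,T_j)}{110\,BVN_j}} .$$
*For every $N\ge1$, the last point $\bar x_N$ of this sequence that is available after $N$ sweeps in total satisfies*
$$\mathbb E\big(f(\bar x_N)-f(x^*)\big)\le252\sqrt{\frac{BVD}{\sigma N\,\Pi(B,\min\{T,N\})}} . \tag{17}$$

*Proof.* Let $E(N)$ be the right-hand side of (17) with $21$ in place of $252$. The function $\ln\Pi(B,T)$ is nondecreasing and $1$-Lipschitz in $\ln T$. Therefore
$$E(N')\le\frac N{N'}E(N)\qquad\text{for }1\le N'\le N.$$

Put $\Delta_j:=\mathbb E(f(x^j)-f(x^*))$. Then $\Delta_0\le L\sqrt{2D/\sigma}\le E(1)$. Apply Theorem 3.3 conditionally on $x^{j-1}$. Since $\tau/(N_j+\tau)\le\frac13$ and $2\sqrt{110}<21$, we get
$$\Delta_j\le\tfrac13\Delta_{j-1}+E(2^j).$$
By induction, $\Delta_j\le3E(2^j)$.

The point $x^j$ requires $2^{j+1}-2$ sweeps. The last available index thus satisfies $N/4<2^j\le N$, and so $\Delta_j\le12E(N)$. □

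**Corollary 3.5.** *Suppose in addition that all $\epsilon_{i,k}$ are independent. Take $T=+\infty$, $B=\lfloor L^2/V_0\rfloor+2$ and*
$$I_b:=\Big\{i:\ \frac{b-1}B<\frac{L_1+\dots+L_i}L\le\frac bB\Big\}.$$
*Then, for every $N\ge1$,*
$$\mathbb E\big(f(\bar x_N)-f(x^*)\big)\le504\sqrt{\frac{(L^2+V_0)D}{\sigma N\,\Pi(B,N)}} .$$

*Proof.* Removing the first index of a nonempty block leaves Lipschitz constants with sum at most $L/B$. Hence $\sum_b\Lambda_b^2\le2L^2/B+2\sum_iL_i^2$. By independence,
$$V=\sum_b\Lambda_b^2+V_0-\sum_iL_i^2\le\frac{2L^2}B+2V_0 .$$
As $BV_0\le L^2+2V_0$, we obtain $BV\le4(L^2+V_0)$. Now apply (17). □

The Cauchy–Schwarz inequality gives $B\le\sum_ip_i+2$ for this choice. The number of blocks therefore exceeds the expected number of evaluations per sweep by at most two.

**Remark 3.6.** The gain is exponential in the number of stored vectors. Take $\delta=10^{-3}$ and $B=T=\lfloor e^J\rfloor$ with an integer $J\ge1$, and form the blocks as in Corollary 3.5. The algorithm stores $2J+\mathcal O(1)$ vectors. If $B\le\min\{N,L^2/V_0\}$, then $BV\le4L^2$, and (17) is of order $e^{-0.249J}L\sqrt{D/(\sigma N)}$.

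**Remark 3.7.** For $\delta=\min\{\frac12,\frac1{\ln B}\}$, the factor $1-\delta$ in (6) reduces $\Pi$ by at most a factor $e$. The storage (9) is then $\mathcal O(\log(BN)\log\log B)$ for large $B$. Consider the deterministic case $p_i=1$, $L_i=L/m$, with $B=m$ singleton blocks, $T=+\infty$ and $R:=\sqrt{D/\sigma}$. Up to absolute constants, (17) gives:

| Regime | Error |
|---|---|
| $m=N^r$, $r>0$ | $LR\,N^{-\frac12-\frac r{2(1+r)}}$ |
| $m=N$ | $LR\,N^{-3/4}$ |
| $\ln N\ge(\ln m)^2$ | $LR/\sqrt{mN}$ |
| $\ln m\ge(\ln N)^2$ | $LR/N$ |

The third line matches the high-dimensional lower bound for deterministic methods with $mN$ subgradient evaluations [14], which holds for any order and any storage. The fourth has the order of the lower bound in [1] for a class of methods on two machines with $\mathcal O(N)$ communication rounds.

**Remark 3.8.** Choosing exactly one index in each nonempty block, with $p_i=L_i/\Lambda_b$, is admissible and gives $V=\sum_b\Lambda_b^2$. This is a selection of fixed size, of the kind proposed for future work in [4]. Uniformly distributed subsets of fixed size are not covered, because they make the blocks dependent.

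## 4 A filtered stochastic incremental mirror descent algorithm with proximal step

The guarantees of Section 3 persist when the objective has an additional convex term. In contrast to [4, Theorem 4.5], no differentiability of $H$ is needed and the constants do not change.

**Problem 4.1.** *In the setting of Problem 3.1, let $g$ be proper, convex and lower semicontinuous with $\operatorname{dom}H\cap\operatorname{dom}g\ne\emptyset$. Consider*
$$\min_{x\in C}F(x),\qquad F:=f+g. \tag{18}$$

**Algorithm 4.2.** *Run Algorithm 3.2 from $\tilde x\in\operatorname{dom}H\cap\operatorname{dom}g$, with the first line of the iteration replaced by*
$$u_k=\operatorname*{arg\,min}_{u\in\mathbb R^n}\big\{H(u)+(k+1)t\,g(u)-\langle y_k-t\bar h_{k-1},u\rangle\big\}.$$

There is one proximal step per sweep.

**Theorem 4.3.** *In the setting of Problem 4.1, Algorithm 4.2 satisfies (10) with $F$ in place of $f$, for every $x\in\operatorname{dom}H\cap\operatorname{dom}g$.*

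*Proof.* The derivation of (16) used only that $u_k$ lies in $\operatorname{dom}H$ and is determined before sweep $k$. Hence (16) still holds.

By (11), $z_k$ is the convex combination of the points $z_l$ with $l<k$, $\tilde x$ and $u_k$, with weights proportional to $|M_{k-l}|$, $r_k-1$ and $1$. Convexity of $g$ gives
$$\sum_{l=0}^kM_{k-l}g(z_l)\le g(u_k)+(r_k-1)g(\tilde x).$$
Summing over $k$, we obtain
$$\sum_kc_k\big(g(z_k)-g(x)\big)\le\tau\big(g(\tilde x)-g(x)\big)+\sum_k\big(g(u_k)-g(x)\big).$$
Add the expectation of this inequality to (16) and apply Lemma 2.1. Dividing by $N+\tau$ and using (12) completes the proof. □

**Corollary 4.4.** *Let $x^*\in\operatorname{dom}H$ solve (18), and let $D>0$ satisfy $D\ge d(x^*)$. Corollaries 3.4 and 3.5 hold for $F$ and Algorithm 4.2, with the starting point*
$$x^0:=\nabla(H+t_0g)^*(y_0),\qquad t_0:=\sqrt{2\sigma D}/L .$$

*Proof.* Only the bound on $\Delta_0$ needs checking. The point $x^0$ minimizes the $\sigma$-strongly convex function $d+t_0g$, and $d\ge0$. Hence
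$$t_0\big(g(x^0)-g(x^*)\big)+\frac\sigma2\|x^0-x^*\|^2\le D.$$
Since $f$ is $L$-Lipschitz continuous on $U$,
$$F(x^0)-F(x^*)\le\frac D{t_0}+L\|x^0-x^*\|-\frac\sigma{2t_0}\|x^0-x^*\|^2\le\frac D{t_0}+\frac{t_0L^2}{2\sigma}=L\sqrt{\frac{2D}\sigma}. \qquad\square$$

## 5 Applications

We verify the hypotheses for the two model problems of [4].

### 5.1 Tomography

Here $C$ is the unit simplex and $f_i(x)=-\eta_i\ln\langle a_i,x\rangle$, where $\eta_i>0$ and $a_i$ has positive entries. Take $U=C$ and $L_i=\eta_i\|a_i\|/\min_ja_{ij}$. For $H$ the negative entropy on $C$ and $y_0=0$, we may use $\sigma=1$ and $D=\ln n$. Corollary 3.5 then holds for every ordering of the detector bins. A sweep needs one evaluation of the mirror map and $B$ projections onto the simplex.

### 5.2 Support vector machines

Here $f_i(x)=\max\{0,1-\eta_i\langle a_i,x\rangle\}$ with $\eta_i\in\{-1,1\}$ and $a_i\ne0$, and $g$ is a positive multiple of $\|\cdot\|_1$. Take $U=C=\mathbb R^n$, $H=\frac12\|\cdot\|^2$ and $L_i=\|a_i\|$. Corollary 4.4 applies without any projection, and each sweep contains one soft-thresholding step.

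## 6 Conclusion

With logarithmically many stored vectors, incremental mirror descent with random sweeping can be made polynomially faster than the rate $N^{-1/2}$ of [4]. The order of the components remains prescribed, and each visit uses at most one subgradient.

The absolute constants are large and have not been optimized, so the gain is one of order, for large $B$ and $N$. The analysis uses the Euclidean norm in an essential way. We have not proved a lower bound for methods with restricted storage. Between the two extreme regimes of Remark 3.7, it remains open whether logarithmic memory permits a larger gain than (6).
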